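# The Price of Restricted Strong Monotonicity in Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds $n$ players with scalar actions need to find the Nash equilibrium of a convex game whose pseudo-gradient is restricted strongly monotone, with player-wise condition number $\gamma\ge5$. We prove a lower bound for all randomized algorithms with bounded messages, even if the players know their own costs completely and compute for free. Suppose that the graph has diameter $D$ and contains two sets of $\Omega(n)$ players at distance $\Omega(D)$, and that $\gamma$ and $\ln(1/\epsilon)$ are at most polynomial in $n$. For sufficiently long messages of polynomial length, the optimal number of rounds for accuracy $\epsilon$ is then $D\min\{\gamma\sqrt n,n\}\ln(1/\epsilon)$, up to a factor $O(\ln n)$. We also show that the restriction has a polynomial price. For unconstrained games with $\gamma=\sqrt n$, the number of rounds per halving of the error is $\tilde\Theta(Dn)$ under restricted strong monotonicity, but only $\tilde O(D\sqrt n)$ under strong monotonicity.

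## I. Introduction

In a non-cooperative game, each player minimizes a cost that depends on the actions of all players. When the game is convex, its Nash equilibria solve a variational inequality for the pseudo-gradient. If this mapping is Lipschitz continuous and strongly monotone with condition number $\kappa$, operator extrapolation reaches accuracy $\epsilon$ in $O(\kappa\ln(1/\epsilon))$ iterations [3]. The guarantee survives when monotonicity is required only between an arbitrary point and the solution. This weaker property, *restricted strong monotonicity*, therefore looks like a harmless relaxation.

In a distributed setting, the players learn about each other only through messages sent along a graph. Gradient-based procedures with geometric rates were developed in [4], [5]. Tatarenko and Nedić [1], [2] combined operator extrapolation with a consensus step and obtained the rate $O(\exp\{-k/(\gamma^2n^2)\})$ for restricted strongly monotone games. Here $\gamma$ is the ratio of the player-wise Lipschitz constant to the monotonicity constant, and the dependence on the mixing matrix is suppressed. The paper [1] closes by asking for lower bounds in this class.

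The lower bounds known to us do not settle this question. Those of [6] for consensus optimization and of [7] for two-agent saddle problems concern methods confined to spans of gradients. The work [8] covers randomized methods for variational inequalities with delays, but allows one evaluation per round and uses a dimension that grows with the number of rounds. In the games of [1], the dimension is the number of players. Moreover, a player who knows its cost can do much more than evaluate a gradient. Bounds for arbitrary protocols are known for general games [9], [10], but they do not address the present class.

This article determines the optimal rate, up to logarithmic factors, on graphs with two large and distant sets of players. The results are as follows.

1. **Lower bound (Theorem 1, the main result).** Let two sets of $s$ players be at distance $d$, let messages have $B$ bits, and put $\Lambda=\ln(nB\ln(1/\epsilon))$. If $\gamma\ge5$, $\epsilon\le1/5$ and $s/\Lambda$ exceeds an absolute constant, every algorithm needs
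$$\Omega\big(d\,\min\{\gamma\sqrt{s/\Lambda},\ s/\Lambda\}\,\ln(1/\epsilon)\big)$$
rounds. The same holds with unlimited messages and $B$ gradient evaluations per player and round.
2. **Upper bound (Theorem 2).** On every connected graph, $O(D\min\{\gamma\sqrt n\ln(1/\epsilon),\,n\ln(n\gamma/\epsilon)\})$ rounds suffice, with one rounded vector of length $n$ per message.
3. **Separation (Theorem 3 and Corollary 1).** Unconstrained strongly monotone games can be solved in $\tilde O(D(n\gamma)^{1/3}\ln(1/\epsilon))$ rounds with messages of $(n\gamma)^{O(1)}$ bits. Thus the lower bound is a feature of the restricted class.

The proof of Theorem 1 encodes pointer chasing [11], [12] in a game. Embedding a discrete path in a Lipschitz field with the help of a code is familiar from [13], [9], and simulating a network by two parties is familiar from [14]. The new ingredient is a restricted strongly monotone field, built from two privately known halves, that spends only $O(\Lambda)$ coordinates on a pointer and reuses them at every scale of accuracy. Theorems 2 and 3 adapt known techniques, credited in Section IV, and serve to calibrate Theorem 1.

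**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $\mathcal P_Q$ is the projection on a closed convex set $Q$. For a word $u=(u_1,\dots,u_t)$, the length is $|u|=t$, prefixes are written $u_{\le j}$ and $u_{<j}$, and $uq$ is the child of $u$ obtained by appending the letter $q$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors logarithmic in $n\gamma$.

## II. Convex Games and Distributed Algorithms

There are $n\ge2$ players on a connected undirected graph $\mathcal G$ of diameter $D$. Player $i$ has an action set $\Omega_i\subseteq\mathbb R$ and a cost $J_i(x_i,x_{-i})$. Put $\Omega=\prod_i\Omega_i$ and $F_i=\partial J_i/\partial x_i$. The pseudo-gradient is $F=(F_1,\dots,F_n)$. The game is *unconstrained* if $\Omega=\mathbb R^n$. We use the assumptions of [1] and normalize the initial distance to the equilibrium.

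**Assumption 1.** Each $\Omega_i$ is closed and convex, and each $J_i$ is convex and continuously differentiable in $x_i$.

Under this assumption, $x^*\in\Omega$ is a Nash equilibrium exactly when $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$.

**Assumption 2.** There is a Nash equilibrium $x^*$ with $\|x^*\|\le1$. The mapping $F$ is defined on $\mathbb R^n$ and, for some $\mu>0$,
$$\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\mathbb R^n.$$

If this inequality also holds with an arbitrary point in place of $x^*$, the game is *strongly monotone*.

**Assumption 3.** On the set $\{x\in\mathbb R^n:x_i\in\Omega_i\}$, the function $F_i$ is $L_i$-Lipschitz in $x_i$ and $L_{-i}$-Lipschitz in $x_{-i}$, where $L_i^2+L_{-i}^2\le L^2$.

Let $\gamma=L/\mu$. Each $F_i$ is $L$-Lipschitz on the set above, so $F$ is $\sqrt nL$-Lipschitz on $\Omega$. We denote by $\mathcal R(\gamma,\kappa)$ the class of games that satisfy Assumptions 1–3 and whose pseudo-gradient is $\kappa\mu$-Lipschitz on $\Omega$. The choice $\kappa=\gamma\sqrt n$ adds no condition and gives the class of [1]. Throughout,
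$$5\le\gamma\le\kappa\le\gamma\sqrt n,\qquad 0<\epsilon\le1/5 .$$

**Definition 1.** In an algorithm with $R$ rounds, all players know $\mathcal G,\mu,L,\kappa,\epsilon$ and share a random seed, and player $i$ knows $\Omega_i$. In each of the steps $1,\dots,R$, every player performs an arbitrary computation and then sends a message to each neighbor. In step $R+1$, player $i$ computes an output $\hat x_i$. We consider two models.

- In a *$B$-bit algorithm*, player $i$ knows $J_i$ completely and each message is a string of $B$ bits.
- In a *$B$-query algorithm*, messages are unrestricted. Player $i$ accesses $J_i$ only by evaluating $F_i$, at no more than $B$ adaptively chosen points per step.

The algorithm *solves* a class of games if, for each game in the class, $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$.

For example, the method of [1] in exact arithmetic is a $B$-query algorithm with constant $B$.

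## III. Lower Bound Development

### A. Construction

Fix integers $N\ge2$ and $\ell\ge1$ and an even integer $T\ge2$. Put $k=\ell T$ and $m=\lceil64\ln N\rceil$. There are unit vectors $c_1,\dots,c_N\in\mathbb R^m$ with
$$\|c_p-c_q\|\ge1.22\qquad(p\ne q).\tag{1}$$
Indeed, two random vectors in $\{\pm m^{-1/2}\}^m$ have inner product above $1/4$ with probability at most $e^{-m/32}\le N^{-2}$. A union bound and $\sqrt{3/2}>1.22$ give (1).

**Pointers.** An instance is a list of tables $f_1,\dots,f_k:[N]\to[N]$. Its pointers are $p_0=1$ and $p_t=f_t(p_{t-1})$, and we put $p=(p_1,\dots,p_k)$. There are two *sides*. Side $\mathrm o$ owns the odd stages $t$ and their tables, and side $\mathrm e$ owns the even ones.

**Encoding.** Let $Y=(\mathbb R^m)^T$, with blocks $y_1,\dots,y_T$. Define
$$\|y\|_*=\sum_b\|y_b\|,\qquad Q=\{y\in Y:\|y_b\|\le4\text{ for all }b\}.$$
Stage $t$ uses the block $b(t)\in[T]$ congruent to $t$ modulo $T$, at the scale $a_t=40^{-\lfloor(t-1)/T\rfloor}$. Since $T$ is even, each block belongs to one side. Let $\Pi_X$ be the projection on the blocks of side $X$.

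A word $u$ over $[N]$ of length at most $k$ is encoded by the point $z(u)\in Y$ with blocks
$$z_b(u)=\sum_{t\le|u|,\ b(t)=b}a_tc_{u_t}.$$
We set $u_0=1$. The target is $y^*=z(p)$. In any one block, the stages $t\ge j$ contribute a vector of norm at most $\frac{40}{39}a_j$.

**Gates.** For $|u|=t\ge1$, let $r_u(y)=y_{b(t)}-z_{b(t)}(u)$, regarded as an element of $Y$ supported on block $b(t)$. Let $\chi_u(y)=\chi(\|r_u(y)\|/a_t)$, where
$$\chi(r)=\begin{cases}1,&r\le1/20,\\ \cos^2\big(10\pi(r-1/20)\big),&1/20\le r\le1/10,\\ 0,&r\ge1/10.\end{cases}$$
The gates $\chi_u$ are continuously differentiable, and
$$|\chi'|\le63\sqrt{\chi(1-\chi)}.\tag{2}$$
By (1), at most one child of any word has a positive gate at a given $y$. A word is *open* at $y$ if all its nonempty prefixes, including itself, have positive gates. The open words form a chain that does not depend on the tables.

**The field.** For each side $X$, define maps $G^X_u:Y\to Y$ by backward recursion on $t=|u|$. With $u^+=u\,f_{t+1}(u_t)$,
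$$G^X_u(y)=\begin{cases}\frac1T\Pi_X(y-z(u)),&t=k,\\[2pt] \chi_{u^+}(y)G^X_{u^+}(y)+(1-\chi_{u^+}(y))\,r_{u^+}(y),&t<k,\ X\text{ owns }t+1,\\[2pt] \sum_{q}\chi_{uq}(y)G^X_{uq}(y),&\text{otherwise.}\end{cases}\tag{3}$$
Let $G^X$ be the map at the empty word, and put $G=G^{\mathrm o}+G^{\mathrm e}$. In words, each side reads a pointer sequence from $y$, trusts the letters of the other side, and corrects the first of its own letters that is wrong or missing.

The map $G^X$ is continuously differentiable, takes values in the blocks of $X$, and depends only on the tables of $X$. If $u$ is the longest open word at $y$, then $G^X(y)$ is determined by $y$ and the values $f_t(u_{t-1})$ at the stages $t\le\min\{|u|+1,k\}$ of $X$. Thus one evaluation reads at most $k$ table values.

### B. Analysis

The first lemma gives a Lipschitz constant that is independent of the number of stages, even when the output is measured in the larger norm $\|\cdot\|_*$.

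**Lemma 1.** For each side $X$ and all $y,y'\in Q$, we have $\|G^X(y)-G^X(y')\|_*\le631\|y-y'\|$.

*Proof.* Fix $y\in Q$. If $u$ is open and $|u|=t-1<k$, then
$$\|y_b-z_b(u)\|\le4a_t\quad\text{for every block }b.\tag{4}$$
Indeed, if $u$ last used block $b$ at stage $j$, then $j\ge t-T$ and the left side is below $a_j/10\le4a_t$. If $u$ has not used block $b$, then $a_t=1$ and (4) follows from $y\in Q$.

Hence $\|r_{uq}(y)\|\le5a_t$ for all $q$. For an open word of length $k$, the left side of (4) is at most $a_k/10$. Backward induction in (3) now gives $\|G^X_v(y)\|_*\le5a_{|v|}$ for every nonempty open word $v$.

By (2), a vanishing gate has a vanishing derivative. So, to first order at $y$, the recursion at an open word $u$ of length $t-1<k$ reads
$$G_u^X=\chi_vG_v^X+(1-\chi_v)\phi.$$
If $X$ owns stage $t$, then $v=u^+$ and $\phi=r_v$. Otherwise $\phi=0$ and $v$ is the child with positive gate, or any child if there is none.

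Starting from the empty word, we obtain a chain $v_1,\dots,v_{t_0}$ that ends at the first vanishing gate or at length $k$. Write $\chi_t=\chi_{v_t}(y)$ and $w_t=\chi_1\cdots\chi_t$, with $w_0=1$. Then
$$\sum_{t\le t_0}w_{t-1}(1-\chi_t)+w_{t_0}=1.\tag{5}$$
Let $I=\{t\le t_0:0<\chi_t<1\}$. Only these gates can have nonzero derivatives, and for them $\|G^X_{v_t}-\phi\|_*\le10a_t$ at $y$. The product rule and (2) give, for every direction $h$,
$$\|\mathrm DG^X(y)h\|_*\le\sum_{t\le t_0}w_{t-1}(1-\chi_t)\|h_{b(t)}\|+w_{t_0}\frac{\|h\|_*}{T}+630\sum_{t\in I}w_{t-1}\sqrt{1-\chi_t}\,\|h_{b(t)}\|.$$
By (5), the first two terms total at most $\|h\|$.

No two stages of $I$ use the same block. To see this, note that $\chi_t<1$ implies $\|r_{v_t}\|>a_t/20$. If the chain reaches stage $t+T$, then $\|r_{v_{t+T}}\|>2a_{t+T}-a_{t+T}$, so that gate vanishes and the chain ends. The Cauchy–Schwarz inequality and (5) therefore bound the last sum by $\|h\|$. The claim follows because $Q$ is convex. ∎

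A side that has been misled may push away from $y^*$. The next lemma shows that the other side then pushes toward $y^*$ by more.

**Lemma 2.** We have $G(y^*)=0$, and every $y\in Q$ satisfies
$$\langle G(y),y-y^*\rangle\ge\frac{\|y-y^*\|^2}{26000\,T}.\tag{6}$$
Moreover, $\langle G(y)_b,y_b\rangle\ge0$ whenever $\|y_b\|=4$.

*Proof.* Generate a random word $W$ as follows. Start at the empty word. At a word $u$ of length less than $k$, move to $uq$ with probability $\chi_{uq}(y)$, and stop with the remaining probability. Stop also at length $k$.

Unfolding (3) gives $G^X(y)=\mathbb E\,\Phi^X(W)$, with $\Phi^X(u)$ defined as follows. Look for the first stage $j\le\min\{|u|+1,k\}$ of $X$ such that $j=|u|+1$ or $u_j\ne f_j(u_{j-1})$.

- If it exists, then $\Phi^X(u)=r_v(y)$ with $v=u_{<j}\,f_j(u_{j-1})$.
- If it does not exist and $|u|=k$, then $\Phi^X(u)=\frac1T\Pi_X(y-z(u))$.
- Otherwise $\Phi^X(u)=0$.

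In particular, $G(y)_b$ is a nonnegative combination of vectors $y_b-z_b(v)$ with $\|z_b(v)\|\le40/39$. This proves the last claim. At $y=y^*$ we have $\|r_{p_{\le t}}\|\le a_t/39$ for all $t$. Thus $W=p$ surely, and $G(y^*)=0$.

It suffices to prove (6) with $\Phi^{\mathrm o}(u)+\Phi^{\mathrm e}(u)$ in place of $G(y)$, for each value $u$ that $W$ takes with positive probability. If $u=p$, this sum is $(y-y^*)/T$ and there is nothing more to prove.

Otherwise let $j$ be the first stage at which $u$ has no letter or differs from $p$. The word $p_{<j}$ is open, so (4) yields
$$\|y-y^*\|^2\le T\big(4+\tfrac{40}{39}\big)^2a_j^2\le26\,Ta_j^2.\tag{7}$$
The owner of stage $j$ contributes the vector $g=r_{p_{\le j}}(y)$. The later stages in block $b(j)$ have total size at most $a_j/39$, and hence
$$\langle g,y-y^*\rangle\ge\|g\|\big(\|g\|-a_j/39\big).\tag{8}$$

*Case 1: $|u|=j-1$.* Stopping at $u$ has positive probability, so $\chi_{p_{\le j}}(y)<1$ and $\|g\|>a_j/20$. The right side of (8) is then at least $a_j^2/1000$. The other side contributes zero.

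*Case 2: $u_j\ne p_j$.* The word $u_{\le j}$ is open, so (1) gives $\|g\|\ge1.12a_j$. The right side of (8) is then at least $1.2a_j^2$.

The other side finds no error before stage $j$. Its vector is therefore a combination, with nonnegative weights of sum at most one, of single-block vectors $y_b-z_b(v)$ in which $v$ begins with $p_{<j}$. For such $v$ we have $\|z_b(v)-y_b^*\|\le\frac{80}{39}a_j$. Completing the square gives
$$\langle y_b-z_b(v),y_b-y_b^*\rangle\ge-\tfrac14\|z_b(v)-y_b^*\|^2\ge-1.06a_j^2 .$$

In both cases the two contributions total at least $a_j^2/1000$. Together with (7), this proves (6). ∎

We now turn $G$ into a game. Spreading every block evenly over many players makes the player-wise Lipschitz constant much smaller than the global one.

**Proposition 1.** Let $H$ be a power of two, and let $S_{\mathrm o},S_{\mathrm e}$ be disjoint sets of $mH$ players each. Suppose that
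$$T\le\min\{10^{-8}\kappa,\ 10^{-8}\gamma\sqrt H,\ H\}.\tag{9}$$
There is a linear isometry $U:Y\to\mathbb R^n$, mapping the blocks of each side $X$ into the coordinates $S_X$, with the following property. Every list of tables defines an unconstrained game in $\mathcal R(\gamma,\kappa)$ with equilibrium $Uy^*/\rho$, where $\rho=\frac{40}{39}\sqrt T$. The costs of the players in $S_X$ depend only on the tables of $X$, and all other costs are fixed.

*Proof.* Identify $\mathbb R^{S_X}$ with $\mathbb R^H\otimes\mathbb R^m$. Assign to the $T/2$ blocks $b$ of side $X$ distinct columns $h_b\in\{\pm H^{-1/2}\}^H$ of a normalized Hadamard matrix. Let $Uy$ equal $\sum_bh_b\otimes y_b$ on $S_X$, with the sum over these blocks, and let it vanish outside $S_{\mathrm o}\cup S_{\mathrm e}$. Then
$$U^{\mathsf T}U=I,\qquad|(Uy)_i|\le\frac{\|y\|_*}{\sqrt H},\qquad\|U^{\mathsf T}e_i\|^2\le\frac{T}{2H}\le\frac12.\tag{10}$$
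Put $y(x)=\mathcal P_Q(U^{\mathsf T}x)$ and $Px=Uy(x)$, so that $P$ is the projection on $UQ$. Define
$$F(x)=\beta(x-Px)+\theta\,UG(y(x)),\qquad\beta=\tfrac25L,\quad\theta=26000\,T\mu .$$
By (9), we have $631\theta\le\frac15\min\{\kappa\mu,L\sqrt H\}$.

*Lipschitz constants.* For $i\in S_X$, the second term of $F_i$ involves only $G^X$. By Lemma 1 and (10), it is Lipschitz with constant $631\theta/\sqrt H\le L/5$. For the remaining players it vanishes. The map $I-P$ is nonexpansive, so each $F_i$ is $\frac35L$-Lipschitz and Assumption 3 holds. The whole map $F$ has Lipschitz constant at most $\beta+2\cdot631\theta\le\kappa\mu$.

*Convexity.* Increase $x_i$ by $\tau>0$. By (10), the coordinate $(Px)_i=\langle U^{\mathsf T}e_i,y(x)\rangle$ changes by at most $\tau/2$. The first term of $F_i$ thus grows by at least $L\tau/5$, while the second changes by at most $L\tau/5$. So $F_i$ is nondecreasing in $x_i$, and the costs $J_i(x)=\int_0^{x_i}F_i(\xi,x_{-i})\,d\xi$ satisfy Assumption 1.

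*Restricted strong monotonicity.* Let $x^*=Uy^*$, so that $F(x^*)=0$, and write $y=y(x)$. Each block of $U^{\mathsf T}x-y$ is a nonnegative multiple of $y_b$, and it is nonzero only if $\|y_b\|=4$. Lemma 2 therefore gives
$$\theta\langle UG(y),x-x^*\rangle\ge\theta\langle G(y),y-y^*\rangle\ge\mu\|Px-x^*\|^2 .$$
We also have
$$2\langle x-Px,x-x^*\rangle\ge\|x-x^*\|^2-\|Px-x^*\|^2\ge0.$$
Since $\gamma\ge5$ implies $\beta\ge2\mu$, we conclude that $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$.

Finally, $\|x^*\|\le\rho$. Replacing $F(x)$ by $F(\rho x)/\rho$ preserves all constants and moves the equilibrium into the unit ball. ∎

We need the following version of the pointer-chasing bound [11], [12]. It is proved in the Appendix.

**Lemma 3.** Let $N$ be a power of two, and let all table entries be independent and uniform. Suppose that, in each phase, the two sides simultaneously send $\nu$ bits each, determined by their own tables and the earlier phases. For $t\le k$, any function of the bits sent in the first $t-1$ phases equals $p_t$ with probability at most
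$$\frac1N+k\sqrt{\frac{k(2\nu+\log_2N)}N}.$$

We can now state the main result.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $5\le\gamma\le\kappa\le\gamma\sqrt n$ and $\epsilon\le1/5$. Let $\mathcal G$ contain two sets of at least $s$ players at distance $d\ge1$ from each other. Put
$$\Lambda=\ln\big(nB\ln(1/\epsilon)\big),\qquad M=\min\Big\{\kappa,\ \gamma\sqrt{s/\Lambda},\ s/\Lambda\Big\}.$$
If $M\ge C$, then every $B$-bit algorithm and every $B$-query algorithm that solves the unconstrained games of $\mathcal R(\gamma,\kappa)$ has at least
$$\frac1C\,d\,M\ln\frac1\epsilon$$
rounds.

*Proof. Parameters.* Let $\ell=1+\lfloor\log_{40}(1/(5\epsilon))\rfloor$. Then $\ell=\Theta(\ln(1/\epsilon))$ and $a_k\ge5\epsilon$. Let $N$ be the least power of two with $N\ge(100n^7B\ell^4)^2$, so that $m=O(\Lambda)$. Let $H$ be the largest power of two not exceeding $s/m$, and let $T$ be the largest even integer satisfying (9). If $C$ is large enough, these choices are possible, $T\ge2$, and $T=\Omega(M)$.

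Choose $S_{\mathrm o}$ and $S_{\mathrm e}$ inside the two given sets, and apply Proposition 1 with uniformly random tables. Suppose that an algorithm solves these games in $R<dk/2$ rounds. By averaging, we may fix its seed so that it succeeds with probability at least $2/3$ over the tables. We derive a contradiction, which proves $R\ge d\ell T/2$ and hence the theorem.

*Simulation.* Define the *record* of a player of $S_{\mathrm o}\cup S_{\mathrm e}$ in a given step. In the bit model, it is the list of messages that the player sends. In the query model, it is the list of table values read by its evaluations. In both cases it can be padded to $nBk\log_2N$ bits.

Consider a player at distance $j\ge0$ from $S_{\mathrm e}$. We claim that its messages in step $\tau$ are determined by the odd tables and the records of $S_{\mathrm e}$ in the steps up to $\tau-j$. If $j\ge1$, we claim the same for its whole computation in that step.

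The proof is by induction on $\tau$. If $j\ge1$, the player's cost is determined by the odd tables, and its incoming messages were sent before step $\tau$ by players at distance at least $j-1$. If $j=0$, the record either lists the messages or, together with the incoming messages, allows the player's computation to be replayed. The symmetric claim holds for $S_{\mathrm o}$.

Group the steps into phases of length $d$. By the claim, each side can compute the records and outputs of its players in a phase from its own tables and the other side's records in earlier phases. Let the sides exchange their records phase by phase. Since $R+1\le dk/2$, they simulate the algorithm within $k/2$ phases.

*Decoding.* In the last phase, each side also computes its blocks of $\hat y=\rho U^{\mathsf T}\hat x$. For each such block $b$, it finds a nearest point of the form $z_b(u)$ with $|u|=k$. It appends the corresponding letters to its message as guesses for the pointers of that block. All this takes at most $\nu=2n^3Bk\log_2N$ bits per side and phase.

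Different choices of letters for one block give points at distance at least $(1.22-2/39)a_k>a_k$. The guesses for block $b$ are therefore correct if $\|\hat y_b-y_b^*\|\le a_k/2$. When the algorithm succeeds, $\|\hat y-y^*\|\le\rho a_k/5$. The number of blocks with error above $a_k/2$ is then at most $4\rho^2/25<T/4$.

The last $T/2$ stages use distinct blocks, so on success at least half of their pointers are guessed correctly. Hence some $p_t$ with $t>k-T/2\ge k/2$ is guessed correctly with probability at least $1/3$. This guess is a function of the first $t-1$ phases.

On the other hand, $k\le n\ell$ and $N/\log_2N\ge\sqrt N$. Lemma 3 bounds the same probability by
$$\frac1N+\sqrt{\frac{5n^3Bk^4\log_2N}{N}}\le\frac1N+\sqrt{0.05}<\frac13 .$$
This is the required contradiction. ∎

**Remark 1.** Take the complete graph and $\kappa=\gamma$. Theorem 1 then applies to any centralized method that evaluates $F$ at $B$ points in parallel. Such a method needs $\Omega(\min\{\kappa,n/\Lambda\}\ln(1/\epsilon))$ batches, provided the minimum exceeds an absolute constant. For polynomial batches this bound reaches a nearly linear function of the dimension.

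## IV. Algorithm Development

A *broadcast* is a period of $D$ rounds in which every player forwards the data of all players that it has received so far. After a broadcast, all players hold the same data and can perform the same computation.

### A. Restricted Strongly Monotone Games

We use Tseng's forward-backward-forward step [15], either as an iteration or as a source of cutting planes. Cutting planes under a one-point monotonicity condition were used in [16]. With $\alpha=1/(2\kappa\mu)$, define
$$u=\mathcal P_\Omega(x),\qquad y=\mathcal P_\Omega(u-\alpha F(u)),\qquad\Psi(x)=y-\alpha(F(y)-F(u)).$$

> **Algorithm 1: Broadcast Method**
>
> Set $q=1/(4\kappa)$ and $\eta=q^2\epsilon/8$. At a common point $x$, the players broadcast rounded coordinates of $u$, $y$ and $\Psi(x)$, in this order. They obtain a common vector $\tilde\Psi(x)$ within $\eta$ of $\Psi(x)$.
>
> *Variant (a).* Start at $x=0$, repeat $x\leftarrow\tilde\Psi(x)$ for $\lceil q^{-1}\ln(2/\epsilon)\rceil$ iterations, and output $x$.
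>
> *Variant (b).* Start with $K=\{z:\|z\|\le2\}$. Let $x$ be the centroid of $K$ and $g=x-\tilde\Psi(x)$. If $\|g\|\le q\epsilon/2$, output $x$. Otherwise replace $K$ by $\{z\in K:\langle g,x-z\rangle\ge0\}$ and repeat.

**Theorem 2.** On every connected graph, the variant of Algorithm 1 with the better guarantee solves $\mathcal R(\gamma,\kappa)$ deterministically in
$$O\big(D\min\{\kappa\ln(1/\epsilon),\ n\ln(\kappa/\epsilon)\}\big)$$
rounds. It uses messages of $O(n\ln(n\gamma/\epsilon))$ bits and at most one evaluation per player and step.

*Proof.* The projection inequality gives $\langle u-\alpha F(u)-y,y-x^*\rangle\ge0$. Assumption 2 and the equilibrium condition give $\langle F(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$. Hence
$$\langle u-\Psi(x),y-x^*\rangle\ge\alpha\mu\|y-x^*\|^2.$$
Expanding this inner product and using $\|\Psi(x)-y\|\le\frac12\|u-y\|$, we obtain
$$\|\Psi(x)-x^*\|^2\le\|u-x^*\|^2-\tfrac34\|u-y\|^2-\tfrac1\kappa\|y-x^*\|^2\le\big(1-\tfrac1{2\kappa}\big)\|u-x^*\|^2.\tag{11}$$
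Therefore
$$\|\tilde\Psi(x)-x^*\|\le(1-q)\|x-x^*\|+\eta.\tag{12}$$

In both variants $\|x-x^*\|\le3$, so by (11) the vectors $u$, $y$ and $\Psi(x)$ are bounded by an absolute constant. Let each player evaluate $F_i$ at its own unrounded, feasible coordinate and the rounded coordinates of the others. Since $\alpha L\le1/2$, rounding to precision $\zeta$ changes the final vector by $O(n^{3/2}\zeta)$. This gives the stated message length.

Inequality (12) proves the claim for variant (a). In variant (b), write $e=\|x-x^*\|$. By (12),
$$qe-\eta\le\|g\|\le2e+\eta.$$
If the method stops, the first inequality gives $e\le\epsilon$. Otherwise the second gives $e\ge q\epsilon/8=\eta/q$. Then (12) yields $\|x-g-x^*\|\le e$, that is, $\langle g,x-x^*\rangle\ge\|g\|^2/2$. Thus $K$ always contains the ball of radius $q\epsilon/4$ around $x^*$.

By Grünbaum's theorem [17], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume. The method therefore stops after $O(n\ln(\kappa/\epsilon))$ cuts. Each evaluation of $\tilde\Psi$ takes $3D$ rounds. ∎

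### B. Strongly Monotone Games

We show next that the bound of Theorem 1 fails for strongly monotone games. The approach comes from parallel convex optimization, where Gaussian smoothing allows one round to describe a function on a whole ball [18], [19]. Related acceleration for monotone operators with higher-order oracles appears in [20]. The following lemma compares two points of which neither is the solution, so it needs full monotonicity.

**Lemma 4.** Let $A:\mathbb R^n\to\mathbb R^n$ be Lipschitz and $\tau$-strongly monotone. Let $v=A(y)$ satisfy $\|v\|\le5\tau$. Let $0<r\le1/8$ and $q=(r/5)^{2/3}$. Then some point $y'$ within distance $r$ of the segment $\{y-\lambda v:0\le\lambda\le1/\tau\}$ satisfies $\|A(y')\|\le(1-q)\|v\|$.

*Proof.* Let $y_\lambda=(I+\lambda A)^{-1}y$ and $v_\lambda=A(y_\lambda)$. Both depend continuously on $\lambda\ge0$. Strong monotonicity gives $\langle v-v_\lambda,v_\lambda\rangle\ge\lambda\tau\|v_\lambda\|^2$. Hence
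$$\|v_\lambda\|\le\frac{\|v\|}{1+\lambda\tau},\qquad\|v\|^2\ge(1+2\lambda\tau)\|v_\lambda\|^2+\|v-v_\lambda\|^2 .$$
The distance from $y_\lambda$ to $y-\lambda v$ is $\lambda\|v-v_\lambda\|$. If it is at most $r$ for $\lambda=1/\tau$, take $y'=y_{1/\tau}$, whose residual is at most $\|v\|/2$.

Otherwise this distance equals $r$ for some $\lambda\in(0,1/\tau)$. Using $\|v_\lambda\|\le5\tau$ and the inequality of arithmetic and geometric means, we get
$$\|v\|^2\ge\Big(1+2\lambda\tau+\frac{r^2}{25\lambda^2\tau^2}\Big)\|v_\lambda\|^2\ge(1+3q)\|v_\lambda\|^2 .$$
Since $q\le1/5$, we have $(1+3q)^{-1/2}\le1-q$. Take $y'=y_\lambda$. ∎

**Theorem 3.** For some $B=(n\gamma)^{O(1)}$, a deterministic $B$-bit algorithm solves the unconstrained strongly monotone games satisfying Assumptions 1–3, on every connected graph, in
$$O\big(D(n\gamma)^{1/3}\ln(n\gamma)\ln(1/\epsilon)\big)$$
rounds.

*Proof.* Normalize $\mu=1$. It suffices to find a common point within $1/2$ of $x^*$, since the players can then recenter, rescale and repeat.

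Let $\sigma=1/(4\sqrt{n\gamma})$ and $\bar F(x)=\mathbb EF(x+\sigma\xi)$, with $\xi$ standard Gaussian. The map $\bar F$ is $1$-strongly monotone and $\gamma\sqrt n$-Lipschitz. By Gaussian integration by parts, its zero $\bar x$ satisfies
$$\|\bar x-x^*\|^2\le\mathbb E\langle F(\bar x+\sigma\xi),\bar x+\sigma\xi-x^*\rangle=\sigma\sum_i\mathbb E[\xi_iF_i(\bar x+\sigma\xi)]\le\sigma^2n\gamma=\tfrac1{16}.$$
Put $A_\tau=\bar F+\tau I$. By monotonicity, the zero of $A_\tau$ has norm at most $\|\bar x\|\le5/4$. Therefore
$$\|y\|\le5/4+\|A_\tau(y)\|/\tau\quad\text{for all }y.\tag{13}$$

*One step.* Let $1/32<\tau\le\gamma\sqrt n$, $r=\sigma/4$ and $q=(r/5)^{2/3}$. Suppose that the players share a point $y$ with $\|A_\tau(y)\|\le5\tau$. One broadcast gives them a vector $\tilde v$ within $r\tau$ of $A_\tau(y)$. The point of Lemma 4 lies within $2r$ of the segment from $y$ to $y-\tilde v/\tau$, which has length at most $6$. This neighborhood is covered by $O(1/\sigma)$ balls of radius $\sigma$ centered on the segment. By (13), their centers have norm at most $13$.

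Fix a $\zeta$-net in each ball. As shown in the Appendix, player $i$ can describe $\bar F_i$ on all these nets, with error at most $\zeta$, in $(n\gamma/\zeta)^{O(1)}$ bits. After broadcasting these descriptions, the players move to the net point $y^+$ with the smallest estimated $\|A_\tau\|$. For a suitable $\zeta=(n\gamma)^{-O(1)}$,
$$\|A_\tau(y^+)\|\le(1-q)\|A_\tau(y)\|+2\sqrt n(\gamma+1)\zeta\le(1-q)\|A_\tau(y)\|+q\tau/2 .$$
The residual thus stays at most $5\tau$, and it is at most $\tau$ after $\lceil3/q\rceil=O((n\gamma)^{1/3})$ steps.

*Continuation.* Start with $y=0$ and $\tau=\gamma\sqrt n$, for which $\|A_\tau(0)\|\le5\tau/4$. Once $\|A_\tau(y)\|\le\tau$, inequality (13) gives $\|y\|\le9/4$ and $\|A_{\tau/2}(y)\|\le5(\tau/2)$. We may therefore halve $\tau$ and continue.

Stop after treating the first $\tau\le1/16$, which takes $O(\ln(n\gamma))$ halvings. Then $\|y-\bar x\|\le\|\bar F(y)\|\le13\tau/4<1/4$, and hence $\|y-x^*\|\le1/2$. ∎

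### C. Comparison of the Rates

Call a family of graphs *balanced* if each member has two sets of $\Omega(n)$ players at distance $\Omega(D)$. Complete graphs, paths, cycles, square grids and complete binary trees are balanced. Every feasible pair $(n,D)$ occurs in a balanced family: take a path of length $D$ and replace its two ends by cliques of nearly equal size. Theorems 1–3 give the following.

**Corollary 1.** Consider a balanced family with $n$ large. Let $\gamma\ge5$ and $\epsilon\le1/5$, and let $\gamma$, $\ln(1/\epsilon)$ and $B$ be bounded by a fixed polynomial in $n$. In the bit model, let $B$ be at least the message length of Theorem 2.

1. In both models, the optimal number of rounds for the class of Assumptions 1–3 is within a factor $O(\ln n)$ of
$$D\min\{\gamma\sqrt n,\ n\}\ln(1/\epsilon).$$
2. In both models, if $C\le\gamma=\kappa\le n/\ln n$, the optimal number for $\mathcal R(\gamma,\kappa)$ is $\Theta(D\kappa\ln(1/\epsilon))$.
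3. In the bit model, with $B$ also large enough for Theorem 3, the optimal number of rounds for unconstrained games, divided by $D\ln(1/\epsilon)$, obeys these bounds:

| | Strongly monotone | Restricted strongly monotone |
|---|---|---|
| $\gamma=5$ | $O(n^{1/3}\ln n)$ | $\Omega(\sqrt{n/\ln n})$ |
| $\gamma=\sqrt n$ | $O(\sqrt n\ln n)$ | $\Omega(n/\ln n)$ |

Under these conditions, the time constant $\gamma^2n^2$ of [1] can be replaced by $D\min\{\gamma\sqrt n,n\}$, and by nothing smaller, up to logarithmic factors.

## V. Conclusion

On balanced graphs and with polynomially bounded parameters, this work determines the number of rounds needed in restricted strongly monotone games up to a logarithmic factor. The lower bound requires no assumption on the form of the updates, and its dependence on the number of players reaches $n/\ln n$. Unconstrained strongly monotone games with the same constants can be solved in polynomially fewer rounds, so the two monotonicity assumptions are not interchangeable.

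The results are asymptotic, and the constant in Theorem 1 is large. The cutting-plane variant and the method of Theorem 3 save rounds at the cost of heavy local computation. We have not determined the optimal rate on unbalanced graphs.

## Appendix

*1. Proof of Lemma 3.*

Let $Z_r$ consist of the bits sent in the first $r$ phases and the pointers $p_1,\dots,p_r$. Let $\delta_r$ be the expected total variation distance between the law of $p_{r+1}$ given $Z_r$ and the uniform law. Then $\delta_0=0$.

Each event $\{Z_r=z\}$ is the intersection of a condition on the odd tables and a condition on the even tables. The tables of the two sides are therefore independent given $Z_r$.

Let $r+2\le k$. Say that side $\mathrm o$ owns stage $r+1$; the other case is symmetric. Let $M_{\mathrm o},M_{\mathrm e}$ be the messages of phase $r+1$, and put $V=(Z_r,M_{\mathrm e})$. Given $Z_r$, the pair $(M_{\mathrm o},p_{r+1})$ is independent of $(M_{\mathrm e},f_{r+2})$. This has two consequences:

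- The law of $p_{r+2}$ given $Z_{r+1}$ is the law of $f_{r+2}(q)$ given $V$, taken at $q=p_{r+1}$.
- The law of $p_{r+1}$ given $V$ equals its law given $Z_r$.

Let $\Delta(V,q)\in[0,1]$ be the total variation distance between the law of $f_{r+2}(q)$ given $V$ and the uniform law. Then
$$\delta_{r+1}=\mathbb E\,\Delta(V,p_{r+1})\le\delta_r+\frac1N\sum_q\mathbb E\,\Delta(V,q)\le\delta_r+\Big(\frac1N\sum_qI(f_{r+2}(q);V)\Big)^{1/2}.$$
The last step uses the inequalities of Pinsker and Jensen, with mutual information measured in bits.

The entries of $f_{r+2}$ are independent, so the sum of the mutual informations is at most the entropy of $V$. This entropy is at most $k(2\nu+\log_2N)$. Hence $\delta_{t-1}\le k\sqrt{k(2\nu+\log_2N)/N}$. Finally, a function of $Z_{t-1}$ equals $p_t$ with probability at most $1/N+\delta_{t-1}$. ∎

*2. The description of $\bar F_i$ on a ball in Theorem 3.*

Let the ball have radius $\sigma$ and center $c$, with $\|c\|\le13$. We work in $L^2$ of the standard Gaussian measure. For $\|h\|\le1$, put
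$$\phi(\xi)=F_i(c+\sigma\xi),\qquad w_h(\xi)=\exp\big(\langle h,\xi\rangle-\|h\|^2/2\big).$$
Then $\bar F_i(c+\sigma h)=\langle\phi,w_h\rangle$ and $\|w_h\|^2=\exp(\|h\|^2)\le3$. Since $F_i(x^*)=0$ and $F_i$ is $\gamma$-Lipschitz, we have $\|\phi\|\le15\gamma$.

Player $i$ runs the perceptron rule, starting from $\psi=0$. While some net point $c+\sigma h$ has $|\langle\phi-\psi,w_h\rangle|>\zeta$, it adds $\pm\frac\zeta3w_h$ to $\psi$, with the sign of this inner product. Each addition decreases $\|\phi-\psi\|^2$ by at least $\zeta^2/3$, so there are at most $675\gamma^2/\zeta^2$ additions.

The net can be chosen with at most $(1+2\sigma/\zeta)^n$ points. An addition is then specified by a sign and $O(n\ln(1/\zeta))$ bits. From the list of additions, every player can compute $\langle\psi,w_h\rangle$, which is within $\zeta$ of $\bar F_i(c+\sigma h)$ at every net point. ∎
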